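# A fourth-root law for the sensitivity of performance metrics under class imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavily a performance metric has to weight missed positives if its Bayes classifier is to retain the minority class. To this end we define a cost ratio $w$ for possibly nonlinear metrics through an exchange of false positives for false negatives. Matthews' correlation coefficient (MCC), Cohen's $\kappa$ and the $F_1$-score have $w=1$, and the $F_\beta$-score has $w=\beta^2$. Let $\pi$ be the proportion of positives and $\varepsilon=w\pi/(1-\pi)$. For linear discriminant analysis with Mahalanobis distance at least $1$, we find the largest sensitivity that a monotone metric with cost ratio $w$ can guarantee for its Bayes classifier at a specificity of at least $2/3$. As $\varepsilon\to0$ it is asymptotic to $K\varepsilon^{1/4}(\log 1/\varepsilon)^{-3/8}$, with $K\approx1.639$. An explicit mean of precision and recall attains this bound, constant included. The MCC guarantees only $\varepsilon^{1/3+o(1)}$, and the F-score only $\varepsilon^{1+o(1)}$. A guarantee of this kind that survives as $\pi\to0$ therefore requires a cost ratio of order at least $1/\pi$. The robust MCC, $\kappa$ and $F_\beta$-score of Holzmann and Klar (2024) attain this order.

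## 1 Introduction

When a decision threshold is chosen by maximizing a performance metric, the metric decides how many cases of a rare class will be found. Holzmann and Klar (2024) observed that the usual metrics can find very few of them, even in linear discriminant analysis (LDA). They proposed robustified versions of the MCC, of Cohen's $\kappa$ and of the F-score whose Bayes-optimal density-ratio threshold stays bounded as the proportion $\pi$ of positives tends to $0$.

These modifications come at a price. The classical metrics treat a false negative and a false positive alike, whereas the robustified ones, as we shall see, trade one false negative against a number of false positives of order $1/\pi$. For a linear metric, a bounded threshold clearly requires such a weight. A nonlinear metric has much more freedom, since its trade-off may change from one confusion matrix to the next. Indeed, Holzmann and Klar found that for each fixed LDA model the threshold of the unmodified MCC has a finite limit. One may therefore hope that a better formula protects the minority class in all LDA models without extreme weights.

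We show exactly how far this hope can be realized. We attach a cost ratio $w$ to a metric by an exchange inequality, and put $\varepsilon=w\pi/(1-\pi)$. Let $S(M)$ be the sensitivity which the metric $M$ guarantees, at specificity at least $2/3$, over all LDA models with Mahalanobis distance $\Delta\ge1$. Our main result is that, as $\varepsilon\to0$,

$$
\sup_M S(M)\ \sim\ \psi(\varepsilon):=K\,\varepsilon^{1/4}\Big(\log\frac1\varepsilon\Big)^{-3/8},\qquad K=2^{5/8}\big(e\,\varphi(0)\big)^{3/4}\approx1.639. \tag{1.1}
$$

Here $\varphi$ is the standard normal density, and the supremum is over all monotone metrics with cost ratio $w$, with no smoothness or convexity assumed. The supremum is asymptotically attained by a new metric, while the MCC and the F-score miss it by a power of $\varepsilon$. Inverting (1.1), the smallest cost ratio which can guarantee a small sensitivity $s$ in this sense is of order $s^4\log^{3/2}(1/s)\,(1-\pi)/\pi$.

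Section 2 illustrates the mechanism numerically, and Section 3 introduces cost ratios. In Section 4 we characterize all classifiers that can be Bayes-optimal under LDA for a given cost ratio, and derive a phase diagram. Section 5 contains the proof of (1.1) and the comparison with the classical metrics. Section 6 concludes. Calculations with normal tails are collected in the Appendix.

Several earlier results are related to ours. For linear metrics, the relation between costs and thresholds is classical (Elkan, 2001). Nikolopoulos (2025) proposes metrics whose implicit costs scale like $1/\pi$, and Piérard et al. (2025) obtain this scaling for $\beta^2$ in the $F_\beta$-score from a rank-correlation criterion. Edwards (1963) showed that a measure of association which is symmetric and independent of the class proportions must be a function of the odds ratio; see Ferro and Stephenson (2011) for these properties in the verification of rare events. The symmetry and monotonicity conditions in Example 2(c) go back to Gösgens et al. (2021). Finally, Donoho and Jin (2009) derived a phase diagram for a criterion from feature selection which is essentially the MCC in a Gaussian mixture, and the exponent $1/3$ can be read off from their formula for the ideal threshold. None of these works bounds the sensitivity attainable by a whole class of nonlinear metrics.

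## 2 Exchanging errors: A numerical illustration

**Example 1.** Let $\pi=10^{-4}$. In the tables of Holzmann and Klar (2024), the Bayes classifier of the MCC under LDA has sensitivity $0.33$, $0.10$ and $0.43$ for $\Delta=1$, $2$ and $4$, respectively. Thus better separation of the classes can lower the sensitivity.

To see that such behaviour is hard to avoid, take $\Delta=3$, so that the discriminant score is $\mathcal N(0,1)$ for negatives and $\mathcal N(3,1)$ for positives. Two thresholds $t$ for this score give the following values.

| $t$ | sensitivity (recall) | precision |
|---|---|---|
| $3.0$ | $0.500$ | $0.0357$ |
| $4.8$ | $0.0359$ | $0.819$ |

After interchanging its two entries, the second row is better than the first in both. Hence every symmetric, strictly increasing function of precision and recall prefers the classifier which finds under $4\%$ of the positives to the one which finds half of them. By Example 2(c) below, so do the MCC and Cohen's $\kappa$.

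## 3 Binary classification and cost ratios

### 3.1 Binary classification

For a classifier $\phi$ write $\pi_{jk}=\mathbb P(Y=j,\phi(X)=k)$ and $\pi=\mathbb P(Y=1)$. Its sensitivity is $r=\pi_{11}/\pi$, and its false positive rate is $x=\pi_{01}/(1-\pi)$, so that the specificity is $1-x$. We also set $\gamma=\pi_{11}+\pi_{01}$ and $J=r-x$.

For given $\pi$, a performance metric is a real function $M(r,x)$ on $(0,1)^2$. We call it *monotone* if $M(r',x')>M(r,x)$ whenever $r'>r$ and $x'<x$. This follows from Assumption C of Holzmann and Klar (2024), which requires positive partial derivatives in sensitivity and specificity. A *Bayes classifier* maximizes $M$ over all non-constant classifiers. Nothing is lost by omitting the two constant ones, which have sensitivity $0$ or specificity $0$.

Under LDA the class-conditional distributions are $\mathcal N(\mu_i,\Sigma)$, with Mahalanobis distance $\Delta>0$. By the Neyman–Pearson lemma, a Bayes classifier of a monotone metric thresholds the standardized discriminant score at some $t\in\mathbb R$. With $G=1-\Phi$ the normal tail function, it then has

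$$
x=G(t),\qquad r=G(u),\qquad u=t-\Delta .
$$

The corresponding threshold for the density ratio is $\delta=\exp(\Delta t-\Delta^2/2)$. We write $h=\varphi/G$ for the normal hazard rate.

### 3.2 Cost ratios

Given $w>0$, set $\varepsilon=w\pi/(1-\pi)$ and $L=\log(1/\varepsilon)$. Measure the two kinds of error per true positive, counting $w$ false positives as one error:

$$
B=\frac{\pi_{10}}{\pi_{11}}=\frac{1-r}{r},\qquad C=\frac{\pi_{01}}{w\,\pi_{11}}=\frac{x}{\varepsilon r}.
$$

Then $r=1/(1+B)$. The *weighted precision* $p=1/(1+C)$ is the ordinary precision if $w=1$. Interchanging $B$ and $C$ while keeping $\pi$ fixed moves $(r,x)$ to

$$
T(r,x)=\frac{\varepsilon}{\varepsilon r+x}\,\big(r,\ \varepsilon(1-r)\big).
$$

If $C>B$, that is $x>\varepsilon(1-r)$, this lowers both $r$ and $x$. If in addition $r>x$, the new point is again better than chance.

**Assumption E (Exchange of errors).** *We have $M(T(r,x))\ge M(r,x)$ whenever $\varepsilon(1-r)<x<r$.*

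If Assumption E holds, we say that $M$ *has cost ratio* $w$. In words, when the weighted false positives outnumber the false negatives, the metric does not object to having it the other way round. The assumption involves $w$ and $\pi$ only through $\varepsilon$.

**Example 2 (Cost ratios of various metrics).**

(a) *Weighted accuracy* $w_0\pi_{11}+\pi_{00}$ is an increasing function of $(w_0-wC)/(1+B)$. Assumption E asks that $(w_0-wB)(1+B)\ge(w_0-wC)(1+C)$ for $C>B$. It holds exactly for $w\ge w_0$, so our notion extends the usual cost ratio. Balanced accuracy corresponds to $w_0=(1-\pi)/\pi$.

(b) The *$F_\beta$-score* is a decreasing function of $\beta^2B+wC$, so Assumption E holds exactly for $w\ge\beta^2$.

(c) *Symmetric metrics.* Suppose that a function of the four proportions $\pi_{jk}$ is invariant under transposition of the confusion matrix. Suppose also that, for $J>0$, it does not decrease when true negatives are added and the matrix is renormalized. Then it has cost ratio $1$. Indeed, if $\pi_{01}>\pi_{10}$, transposition interchanges $B$ and $C$ and raises the proportion of positives. Adding true negatives restores that proportion without changing $B$ or $C$.

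This covers the MCC and Cohen's $\kappa$, since

$$
\mathrm{MCC}^2=\Big(\frac{\pi_{11}}{\pi_{11}+\pi_{10}}-\frac{\pi_{01}}{\pi_{01}+\pi_{00}}\Big)\Big(\frac{\pi_{11}}{\pi_{11}+\pi_{01}}-\frac{\pi_{10}}{\pi_{10}+\pi_{00}}\Big),
$$

$$
\frac1\kappa=1+\frac{(\pi_{10}+\pi_{01})\sum_{j,k}\pi_{jk}}{2(\pi_{11}\pi_{00}-\pi_{10}\pi_{01})}.
$$

It also covers the generalized means of Gösgens et al. (2021), which are power means of the two factors of $\mathrm{MCC}^2$.

(d) *Reweighting.* Evaluating a metric from (c) at the proportion $\varepsilon/(1+\varepsilon)$ instead of $\pi$ amounts to up-sampling the positives by the factor $w$. The resulting metric has cost ratio $w$.

(e) *The robustified metrics* of Holzmann and Klar (2024), for $\pi\le1/2$. Their robust $F_\beta$-score with parameter $d_0$ is the ordinary F-score with $\beta^2$ replaced by $\beta^2+d_0/\pi$, which is therefore a cost ratio.

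For $J>0$, their robust $\kappa$ with parameter $d$ is an increasing function of $J/(d+\pi+(1-2\pi)x)$. It thus orders such classifiers as $\kappa$ does at the proportion $(d+\pi)/(1+2d)$. By (d), Assumption E holds with $\varepsilon=(d+\pi)/(1+d-\pi)$.

Their robust MCC is proportional to $J/\sqrt{d+\gamma(1-\gamma)}$. We have

$$
\gamma(1-\gamma)=(1-\pi)x(1-x)+\pi r(1-r)+\pi(1-\pi)J^2, \tag{3.1}
$$

so for $J>0$ it is a decreasing function of

$$
\frac d{J^2}+\frac{x(1-x)+r(1-r)}{2J^2}+\Big(\frac12-\pi\Big)\frac{r+x-1}{J}.
$$

Take $\varepsilon=1$. The exchange does not increase the first term, by (a), nor the second, by (c) applied to the MCC at proportion $1/2$. The third term changes from nonnegative to nonpositive. Hence $(1-\pi)/\pi$ is a cost ratio.

For fixed tuning parameters, all three metrics thus have cost ratios of order $1/\pi$.

## 4 Bayes classifiers for a given cost ratio

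Consider LDA, and let $\phi_v$ be the classifier with threshold $t=(1+v)\Delta$, so that $u=v\Delta$. Define $b(v)=\Delta^{-2}\log B$ and $c(v)=\Delta^{-2}\log C$ for this classifier. Then

$$
b'(v)=\frac{h(u)}{\Delta\,\Phi(u)}>0,\qquad c'(v)=-\frac{h(t)-h(u)}{\Delta}<0, \tag{4.1}
$$

and $b$ maps $\mathbb R$ onto $\mathbb R$. All information about cost ratio $w$ is carried by the decreasing map

$$
g=b^{-1}\circ c .
$$

The classifier $\phi_{g(v)}$ is the one whose sensitivity equals the weighted precision of $\phi_v$.

**Theorem 3.** *Under LDA, $\phi_v$ is a Bayes classifier for some monotone metric with cost ratio $w$ if and only if we do not have*

$$
g(g(v))<v<g(v). \tag{4.2}
$$

*Proof.* Suppose that (4.2) holds. Then $c(v)>b(v)$, so Assumption E applies to $\phi_v$. The exchanged point has the same sensitivity as $\phi_{g(v)}$. Since $c(g(v))=b(g(g(v)))<b(v)$, its false positive rate is larger than that of $\phi_{g(v)}$. Lowering the threshold of $\phi_{g(v)}$ slightly gives a classifier which beats the exchanged point in both rates. By monotonicity and Assumption E it has a larger value of $M$ than $\phi_v$.

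Conversely, suppose that (4.2) fails. Let $B_0,C_0$ be the values of $B,C$ for $\phi_v$, and put $N(B,C)=\max(B/B_0,C/C_0)$. Both $B$ and $C$ decrease strictly when both rates improve, so the two metrics defined next are monotone. By the Neyman–Pearson lemma and (4.1), no classifier has $N(B,C)<1$.

If $C_0\le B_0$, take $M=-N(B,C)$, which $\phi_v$ maximizes. For $C>B$ we have $N(C,B)\le C/C_0\le N(B,C)$, which is Assumption E.

If $C_0>B_0$, then $v<g(v)$ and hence $g(g(v))\ge v$. Take $M=-\min\{N(B,C),N(C,B)\}$, which satisfies Assumption E with equality. A classifier with $B<C_0$ has $\Delta^{-2}\log C>c(g(v))\ge b(v)$, that is $C>B_0$. So no classifier has $N(C,B)<1$ either, and $\phi_v$ maximizes $M$. ∎

Let us see what (4.2) means for well-separated classes. Put $\sigma=L/\Delta^2$. By Lemma 9 in the Appendix, $g$ is close to $\sqrt{2\sigma-1-2v}$ for $v\ge0$ up to its fixed point. This limit is an inverse branch of a quadratic map, with fixed point $\sqrt{2\sigma}-1$. At $\sigma=2$ the slope at the fixed point is $-1$, and for $2<\sigma<5/2$ there is an orbit of period two, namely $1\pm\sqrt{2\sigma-4}$. This period doubling produces the two regimes in the next result.

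**Theorem 4 (Phase diagram).** *Fix $\sigma\in(1/2,5/2)$ and let $\varepsilon=\exp(-\sigma\Delta^2)$. Let $r_{\max}$ be the supremum of the sensitivities of all classifiers with $\delta\ge1$ that are Bayes under LDA for some monotone metric with cost ratio $w$. Then, as $\Delta\to\infty$,*

$$
r_{\max}=\varepsilon^{\,v_\sigma^2/(2\sigma)+o(1)},\qquad v_\sigma=\begin{cases}\sqrt{2\sigma}-1,&1/2<\sigma\le2,\\[2pt] 1-\sqrt{2\sigma-4},&2\le\sigma<5/2.\end{cases}
$$

*Proof.* The condition $\delta\ge1$ means $v\ge-1/2$. Let $\eta>0$ be small. By Lemma 9(i) and (ii), condition (4.2) holds on all of $[-1/2,v_\sigma-\eta]$ for large $\Delta$. If $\sigma\le2$, it fails at the fixed point of $g$, which tends to $v_\sigma$. If $\sigma>2$, it fails at $v_\sigma+\eta$, by Lemma 9(i). Now apply Theorem 3 and $\log G(v\Delta)\sim-v^2\Delta^2/2$ for $v>0$. ∎

The exponent tends to $0$ at both ends of the interval, and it takes its largest value $1/4$ at $\sigma=2$. Thus the hardest models are those of intermediate separation, as in Example 1.

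## 5 The fourth-root law

Sensitivity alone can be bought by declaring almost every case positive, so some condition on the specificity is needed. We define the *guaranteed sensitivity* of $M$ as

$$
S(M)=\inf_{\Delta\ge1}\ \sup\big\{r:\ (r,x)\text{ belongs to a Bayes classifier for }M\text{ under LDA, and }x\le1/3\big\},
$$

with $\sup\emptyset=0$. All $o(1)$ terms in Theorems 5 and 6 depend on $\varepsilon$ only.

### 5.1 The bound for all metrics

**Theorem 5.** *For all sufficiently small $\varepsilon$ there are numbers $\Delta_\varepsilon\sim\sqrt{L/2}$ and $r_\varepsilon\sim\psi(\varepsilon)$ with the following property. Under LDA with distance $\Delta_\varepsilon$, every Bayes classifier of every monotone metric with cost ratio $w$ has sensitivity at most $r_\varepsilon$ or specificity below $2/3$. In particular, $S(M)\le(1+o(1))\psi(\varepsilon)$.*

*Proof.* **Choice of the model.** We choose $\Delta$ so that $g$ has a fixed point with slope exactly $-1$. By (4.1), the equations for this are

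$$
G(t)=\varepsilon\,\Phi(u),\qquad h(t)=h(u)\Big(1+\frac1{\Phi(u)}\Big). \tag{5.1}
$$

For $u\ge1$, the second equation defines a continuous function $t(u)>u$. The quotient $G(t(u))/\Phi(u)$ is continuous and positive, and tends to $0$ as $u\to\infty$. Hence for small $\varepsilon$ there is a solution $(u_*,t_*)$ of (5.1), and $u_*\to\infty$ as $\varepsilon\to0$. Set $\Delta=\Delta_\varepsilon=t_*-u_*$, $v_*=u_*/\Delta$ and $r_\varepsilon=G(u_*)$.

From (5.1) and (A.1) we obtain

$$
h(t_*)^2=4h(u_*)^2+o(1),\qquad t_*^2=4u_*^2+6+o(1). \tag{5.2}
$$

Therefore $\varepsilon\sim G(t_*)\sim\varphi(0)e^{-2u_*^2-3}/(2u_*)$, so that $L\sim2u_*^2$ and

$$
r_\varepsilon^4\sim\varphi(0)^4e^{-2u_*^2}u_*^{-4}\sim2e^3\varphi(0)^3\,\varepsilon\,u_*^{-3}\sim\psi(\varepsilon)^4 .
$$

Moreover $\Delta=u_*+O(1/u_*)$, $v_*\to1$ and $\sigma=2+O(\Delta^{-2}\log\Delta)$.

Let $t_0=G^{-1}(1/3)>0$. By Theorem 3, it suffices to prove (4.2) for $-1+t_0/\Delta\le v<v_*$. Since $g$ is decreasing with fixed point $v_*$, the inequality $v<g(v)$ is clear. It remains to show that $g(g(v))<v$.

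**Near the fixed point.** We use the third-derivative test for a flip bifurcation (Guckenheimer and Holmes, 1983). For $v>0$,

$$
\frac{\Delta}{h(v\Delta)}=\int_0^\infty e^{-vz-z^2/(2\Delta^2)}\,\mathrm dz\ \longrightarrow\ \frac1v .
$$

By dominated convergence, this holds with all derivatives in $v$, uniformly on compact subsets of $(0,\infty)$. In the same sense $\Phi(v\Delta)\to1$. By (4.1) and Lemma 9, $b\to v^2/2$ and $c\to3/2-v$ with all derivatives. Hence, on a fixed neighbourhood of $1$, the maps $g$ and $g\circ g$ converge with three derivatives to $g_0$ and $g_0\circ g_0$, where $g_0(v)=\sqrt{3-2v}$.

At a fixed point with slope $-1$, the chain rule gives

$$
(g\circ g)'=1,\qquad (g\circ g)''=0,\qquad (g\circ g)'''=-2g'''-3(g'')^2 .
$$

For $g_0$ at $v=1$ the last expression equals $3$. Thus there is a fixed $\eta>0$ such that $(g\circ g)'''>0$ on $[1-\eta,1+\eta]$ for all small $\varepsilon$. Taylor's formula at $v_*$ yields, for some $\zeta$ between $v$ and $v_*$,

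$$
g(g(v))-v=\tfrac16\,(g\circ g)'''(\zeta)\,(v-v_*)^3<0,\qquad 1-\eta\le v<v_* .
$$

**Away from the fixed point.** By Lemma 9, uniformly on $[-1,1-\eta]$,

$$
b(v)-c(g(v))=D_2(v)+O(\Delta^{-2}\log\Delta).
$$

On $[0,1-\eta]$ the function $D_2$ is bounded away from $0$, by part (i) of the lemma. On $[-1+t_0/\Delta,0]$ it is at least $t_0/(6\Delta)$, by part (iii). In both cases it exceeds the error term for small $\varepsilon$. So $c(g(v))<b(v)$, which is $g(g(v))<v$. ∎

### 5.2 An optimal metric

The metrics in the proof of Theorem 3 are tailored to one value of $\Delta$. To attain the bound we need a single metric for all $\Delta$. In terms of the recall $r$ and the weighted precision $p$, define

$$
M^*=\exp\bigg\{-\Big(\log^2\sqrt{rp}+\frac1{16}\log^2\frac rp\Big)^{1/2}\bigg\}.
$$

Without the second term this would be the geometric mean $\sqrt{rp}$, which for $w=1$ is the limit of the MCC as true negatives are added (see Crall, 2023). The second term penalizes a discrepancy between precision and recall. Its coefficient $1/16$ is what produces the double root in (5.6) below.

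**Theorem 6.** *The metric $M^*$ satisfies Assumption C and has cost ratio $w$. For all sufficiently small $\varepsilon$ and all $\Delta\ge1$ it has a Bayes classifier under LDA, and each of its Bayes classifiers has specificity above $2/3$ and sensitivity at least $(1-o(1))\psi(\varepsilon)$.*

*Proof.* Put $\rho=-\log r=\log(1+B)$ and $q=-\log p=\log(1+C)$. Then $M^*=\exp(-\sqrt Q/4)$ with $Q=5\rho^2+6\rho q+5q^2$. This function is symmetric in $\rho,q>0$ and has positive partial derivatives, which gives the first sentence.

Along the threshold classifiers, $\mathrm d\rho/\mathrm du=h(u)$ and $\mathrm dq/\mathrm du=-k\,h(u)$, where

$$
k=(1-p)\Big(\frac{h(t)}{h(u)}-1\Big).
$$

Consequently,

$$
\frac{\mathrm dQ}{\mathrm du}=2h(u)\,(3\rho+5q)\,\big(m(\tau)-k\big),\qquad \tau=\frac q\rho,\qquad m(\tau)=\frac{5+3\tau}{3+5\tau}>\frac35. \tag{5.3}
$$

**Existence and specificity.** Let $t\le1/2$ and $\Delta\ge1$. Then $\rho\le\log2$ and $C\ge G(1/2)/\varepsilon$. So $p\to0$ and $m(\tau)\to3/5$ uniformly as $\varepsilon\to0$. Since $(\log h)'(z)=h(z)-z$ is positive and decreasing,

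$$
\frac{h(t)}{h(u)}-1\ \ge\ \log\frac{h(t)}{h(t-1)}\ \ge\ h(1/2)-1/2\ >\ 0.64 .
$$

Hence $\mathrm dQ/\mathrm du<0$ for $t\le1/2$ when $\varepsilon$ is small. Also $Q\to\infty$ as $t\to\infty$. So minimizers of $Q$ exist, and they satisfy $x<G(1/2)<1/3$ and $k=m(\tau)$.

**A formula for $k$ which does not involve $\Delta$.** Define $H$ by $H(-\log G(z))=h(z)^2$. By (A.1), there is a constant $c_H$ with

$$
H(\xi)=2\xi-\log\xi+c_H+o(1),\qquad \xi\to\infty. \tag{5.4}
$$

Write $y=1-p$ and $\xi=-\log x>\rho$. Since $x=\varepsilon ry/p$,

$$
k=y\Big(\sqrt{H(\xi)/H(\rho)}-1\Big),\qquad \xi=L+(1-\tau)\rho+\log(1/y).
$$

If $\rho\to\infty$, then $H(\xi)/H(\rho)=(1+o(1))\,\xi/\rho$. If in addition $L/\rho$ stays bounded, the inequality $y^2\log(1/y)\le1$ gives

$$
k\le y\big(\sqrt{1+L/\rho}-1\big)+o(1). \tag{5.5}
$$

We shall also use the identity

$$
\big(1+m(\tau)\big)^2-(5-\tau)=\frac{(\tau-1)^2(25\tau+19)}{(3+5\tau)^2}. \tag{5.6}
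$$

**Sensitivity.** Let $\rho_*=-\log r_\varepsilon$, with $r_\varepsilon$ from Theorem 5. Then $L/\rho_*\to4$ and $-\log G(t_*)=L+o(1)$. So (5.2) and (5.4) give

$$
2L=8\rho_*-3\log\rho_*+\log4+3c_H+o(1). \tag{5.7}
$$

Suppose that the claim fails. Then there are $a>0$ and a sequence $\varepsilon\to0$, with corresponding distances and Bayes classifiers, along which $\rho\ge\rho_*+a$. In particular $\rho\to\infty$ and $L/\rho\le4+o(1)$.

Since $k=m(\tau)>3/5$, (5.5) shows that $y$ is bounded away from $0$. Since $y\le1$, we get

$$
\big(1+m(\tau)\big)^2\ \le\ \frac{H(\xi)}{H(\rho)}=(1+o(1))\Big(\frac L\rho+1-\tau+o(1)\Big). \tag{5.8}
$$

Hence $\tau$ is bounded, and (5.6) forces $\tau\to1$ and $L/\rho\to4$. It follows that $q\to\infty$, $y\to1$, $\xi/\rho\to4$ and $\rho/\rho_*\to1$. Now (5.4) and (5.7) yield

$$
\begin{aligned}
H(\xi)-(5-\tau)H(\rho)&=2L-8\rho+3\log\rho-\log4-3c_H+(1-\tau)\log\rho+o(1)\\
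&=-8(\rho-\rho_*)+(1-\tau)\log\rho+o(1).
\end{aligned}
$$

On the other hand, the left side is eventually at least $\rho(\tau-1)^2$. This follows from (5.8) and (5.6), because $H(\rho)\sim2\rho$ and $(25\tau+19)/(3+5\tau)^2\to11/16$. Therefore

$$
8a\ \le\ |1-\tau|\log\rho-\rho(\tau-1)^2+o(1)\ \le\ \frac{\log^2\rho}{4\rho}+o(1)\ \longrightarrow\ 0,
$$

a contradiction. ∎

Theorems 5 and 6 together prove (1.1). Read in the other direction, they give the price of a prescribed sensitivity.

**Corollary 7.** *For $s\in(0,1)$, the infimum of the cost ratios of monotone metrics with $S(M)\ge s$ equals $\varepsilon^*(s)(1-\pi)/\pi$, where $\varepsilon^*(s)>0$ does not depend on $\pi$. As $s\to0$,*

$$
\varepsilon^*(s)\sim8K^{-4}\,s^4\log^{3/2}(1/s),\qquad 8K^{-4}\approx1.109 .
$$

*Proof.* Assumption E depends only on $\varepsilon$, and $S(M)$ depends only on the function $M(r,x)$. Positivity follows from Theorem 5. The asymptotic formula follows from (1.1) by inverting the increasing function $\psi$. ∎

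In particular, the order $1/\pi$ in Example 2(e) cannot be lowered by any monotone metric for which $S(M)$ stays bounded away from $0$ as $\pi\to0$.

### 5.3 Comparison with the F-score and the MCC

**Proposition 8.** *As $\varepsilon\to0$, the $F_\beta$-score with $\beta^2=w$ has $S=\varepsilon^{1+o(1)}$. The MCC, reweighted by $w$ as in Example 2(d), has $S=\varepsilon^{1/3+o(1)}$.*

The proof is in Appendix A.2. For $w=1$ and $\pi\to0$, the results of this section can be summarized as follows.

| Metric | Guaranteed sensitivity |
|---|---|
| $F_1$-score | $\pi^{1+o(1)}$ |
| MCC | $\pi^{1/3+o(1)}$ |
| $M^*$ | $(1+o(1))\,\psi(\pi)$ |
| any monotone metric with cost ratio $1$ | at most $(1+o(1))\,\psi(\pi)$ |

## 6 Conclusions

In the worst case over LDA models, a better formula can improve the sensitivity guaranteed by the MCC from the cube root to the fourth root of the proportion of positives. At a fixed cost ratio no monotone metric can go further while keeping a specificity of $2/3$. The large weights implicit in the robustified metrics of Holzmann and Klar are therefore needed, up to a constant factor.

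Theorems 4 to 6 are asymptotic. We do not claim that $\psi$ is accurate, or that $M^*$ outperforms the MCC, at the proportions met in applications. For given $\pi$, $w$ and $\Delta$, the exact criterion in Theorem 3 can be evaluated instead. It would be interesting to find the analogue of (1.1) for other families of class-conditional distributions and for more than two classes.

## Appendix A. Technical material for Sections 4 and 5

The hazard rate $h$ maps $\mathbb R$ onto $(0,\infty)$ and satisfies $0<h'<1$ (Sampford, 1953). Hence $(\log h)'(z)=h(z)-z$ is positive and decreasing. The usual expansion of Mills' ratio gives

$$
h(z)^2=z^2+2+O(z^{-2}),\qquad G(z)\sim\varphi(z)/z,\qquad z\to\infty. \tag{A.1}
$$

In particular, $\log G(z)=-z_+^2/2+O(\log(2+|z|))$ on $\mathbb R$, where $z_+=\max(z,0)$.

### A.1 The scaling limit

**Lemma 9.** *Let $\Delta\to\infty$, with $\sigma=L/\Delta^2$ in a compact subset of $(1/2,\infty)$. Put*

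$$
b_0(v)=\frac{v|v|}2,\qquad c_0(v)=\sigma-\frac{(1+v)^2}2+\frac{v_+^2}2,\qquad v_1=\sqrt{2\sigma}-1 .
$$

*Then $b-b_0$ and $c-c_0$ are $O(\Delta^{-2}\log\Delta)$, uniformly on compact subsets of $[-1,\infty)$. Uniformly on $[-1,v_1]$, and with errors of the same order, $g$ is approximated by $g_0=\sqrt{2c_0}$, and $b(v)-c(g(v))$ is approximated by*

$$
D_\sigma(v)=\frac{v|v|}2+\frac12-\sigma+g_0(v).
$$

*The function $D_\sigma$ has the following properties.*

*(i) For $0\le v<v_1$, it has the sign of $(1-v)^2-(2\sigma-4)$.*

*(ii) For $1/2<\sigma<5/2$, it is positive on $[-1/2,0]$.*

*(iii) $D_2(v)\ge(1+v)/6$ on $[-1,0]$.*

*Proof.* We have $\log B=\log G(-u)-\log G(u)$ and $\log C=L+\log G(t)-\log G(u)$, which gives the approximations of $b$ and $c$. On $[-1,v_1]$ we have $c_0\ge v_1^2/2>0$. Since $b$ is increasing and $b_0^{-1}$ is locally Lipschitz on $(0,\infty)$, the approximation of $g=b^{-1}\circ c$ follows. Finally, $c_0(v)=\sigma-1/2-v$ for $v\ge0$, so $b_0(v)-c_0(g_0(v))=D_\sigma(v)$.

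(i) Put $n=2\sigma-1$. For $0\le v<v_1$ we have $n-2v-v^2>0$ and $2D_\sigma(v)=2\sqrt{n-2v}-(n-v^2)$. So $D_\sigma(v)$ has the sign of

$$
4(n-2v)-(n-v^2)^2=(n-2v-v^2)\big((1-v)^2-(2\sigma-4)\big).
$$

(ii) For $v\le0$,

$$
D_\sigma(v)=\sqrt{2\sigma-(1+v)^2}-\sigma+\frac12-\frac{v^2}2,
$$

which is strictly concave in $\sigma$. It therefore suffices to show that it is nonnegative at $\sigma=1/2$ and at $\sigma=5/2$. After squaring, these two claims read $2|v|-v^2-v^4/4\ge0$ and $2|v|-3v^2-v^4/4\ge0$. Both hold for $|v|\le1/2$.

(iii) With $z=1+v\in[0,1]$ we have $\sqrt{4-z^2}\ge2-z^2/3$. Hence $D_2(v)\ge z-5z^2/6\ge z/6$. ∎

### A.2 Proof of Proposition 8

**F-score.** A Bayes classifier maximizes $r/(\varepsilon+x)$. This quotient tends to $0$ as $t\to\infty$ and to $1/(1+\varepsilon)$ as $t\to-\infty$. At $x=\varepsilon$ it is at least $G(G^{-1}(\varepsilon)-1)/(2\varepsilon)$ for all $\Delta\ge1$, and this bound tends to $\infty$. So for small $\varepsilon$ a maximizer exists and the maximum exceeds $3$. This forces $x\le1/3$ and $r\ge3\varepsilon$.

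For $\Delta=1$, the maximum tends to $\infty$, so $x\to0$ and $t\to\infty$. The first-order condition reads $x/\varepsilon=h(u)/(h(t)-h(u))\sim t$. Hence $\log r\sim\log x\sim\log\varepsilon$.

**MCC.** By reweighting we may assume that $\pi=\varepsilon/(1+\varepsilon)<1/2$. The MCC is positive for every threshold and tends to $0$ as $t\to\pm\infty$, so Bayes classifiers exist. Replacing $t<\Delta/2$ by $\Delta-t$ preserves $J$ and, by (3.1), strictly lowers $\gamma(1-\gamma)$. Thus every Bayes classifier has $t\ge\Delta/2$. For such $t$ and $\Delta\ge1$ we have $x<1/3$, $x\le r/2$ and $\gamma\le1/2$. Consequently

$$
\mathrm{MCC}^2=\frac{(J/r)^2}{(1+\varepsilon)(1-\gamma)}\;rp
$$

lies between two absolute positive multiples of $rp$.

For the upper bound take $\Delta^2=2L/3$, that is $\sigma=3/2$. By Lemma 9, $-\Delta^{-2}\log(rp)$ converges uniformly on $[-1/2,2]$ to $v_+^2/2+c_0(v)_+$. This limit is at least $1$ for $v\le0$, and equals $v^2/2+(1-v)_+$ for $v\ge0$. Its unique minimum is $1/2$, at $v=1$. For $v>2$ we have $-\Delta^{-2}\log r\ge2$. So the optimal $v$ tends to $1$, and $r=e^{-(1+o(1))\Delta^2/2}=\varepsilon^{1/3+o(1)}$.

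For the lower bound fix $\eta>0$, and suppose that $\rho\ge(1/3+\eta)L$ and $\Delta\ge1$. Then $u\to\infty$ and $\varphi(t)/\varphi(u)\le e^{-u}$. With $k$ as in the proof of Theorem 6,

$$
-\frac{\mathrm d\log J}{\mathrm du}\ge(1-o(1))\,h(u),\qquad -\frac{\mathrm d\log(\gamma(1-\gamma))}{\mathrm du}\le-\frac{\mathrm d\log\gamma}{\mathrm du}=(1+k)\,h(u).
$$

Hence the derivative of $\log\mathrm{MCC}^2$ is at most $(k-1+o(1))h(u)$. By (5.5), $k$ stays below a constant smaller than $1$ for small $\varepsilon$, because $L/\rho$ stays below a constant smaller than $3$. The derivative is then negative, uniformly in $\Delta\ge1$. So every Bayes classifier has $r>\varepsilon^{1/3+\eta}$. ∎
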